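# Sharp Tuning Conditions for Sparse Functional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse functional linear discriminant analysis estimates a discriminant function under an $L^1$ penalty with weight $\lambda$ and a squared derivative penalty with weight $\eta$. For Gaussian curves its error is known to approach the Bayes error when $\lambda=O(\eta)$ and $\eta$ dominates the errors in the estimated moments, which for a sample of size $n$ requires $n^{1/2}\eta\to\infty$. We determine exactly how much regularization is needed. With sample moments and vanishing tuning parameters, the classifier attains the Bayes error in every Gaussian model with continuous covariance if and only if $\log\{1/(n^3\eta)\}\le C(1+n\lambda^2)$ for some constant $C$. The convergence is then almost sure, is uniform over the admissible tuning parameters, and includes perfect classification. We also find the exact condition for continuous sample paths, and for each Matérn model with positive Bayes error. Finally, with tuning parameters that the earlier theory excludes, we show that the estimator converges uniformly and vanishes on an explicitly described region.

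## 1 Introduction

Suppose that a curve $X$, observed on an interval $\mathcal I$, is to be assigned to one of two groups on the basis of a projection
$$\langle X,\beta\rangle=\int_{\mathcal I}X(t)\beta(t)\,dt .$$
For Gaussian groups with a common covariance, such projections approach the Bayes error, which can be zero (Delaigle and Hall, 2012; Berrendero et al., 2018). The covariance operator has no bounded inverse, so $\beta$ must be estimated with regularization. Kraus and Stefanucci (2019) show that ridge regularization attains the Bayes error, even from fragments of curves, if its parameter tends to zero more slowly than $n^{-1/4}$. Wang et al. (2021) obtain minimax rates for truncated classifiers over classes defined by the decay of basis coefficients.

A discriminant function is easier to interpret if it vanishes on part of the domain. Estimators with zero regions have been developed for regression by James et al. (2009) and Lin et al. (2017), among others, and Koltchinskii and Minsker (2014) prove oracle inequalities for regression with a functional $L^1$ penalty. For classification, Park et al. (2022) propose the penalty $\lambda\|\beta\|_1+\eta\|\beta'\|_2^2/2$. Their main result, Proposition 6 of arXiv:2012.06488, is that the misclassification probability converges in probability to the Bayes error if $\lambda,\eta\to0$ and
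$$\lambda=O(\eta),\qquad a_n=o(\eta),\qquad b_n=o(\eta). \tag{1}$$
Here $a_n$ and $b_n$ are the uniform rates of the covariance and mean estimators. Even for root-$n$ estimators, (1) requires $n^{1/2}\eta\to\infty$. It also prevents the sparsity penalty from dominating the smoothness penalty.

How little regularization suffices has been studied in other settings. Bellec (2018) identifies a minimal penalty for the finite-dimensional lasso. Interpolation with the Laplace kernel is inconsistent in fixed dimension (Rakhlin and Zhai, 2019), whereas overfitting can be harmless in Gaussian classification for suitable spectra (Tsigler et al., 2025). For quadratic penalties in functional regression, the relevant quantity is an effective dimension (Cai and Yuan, 2012). We know of no necessary and sufficient condition for the combined penalty.

In this work we replace (1) by such conditions. Our main result, Proposition 3, is that the classifier based on sample moments is consistent in all Gaussian models exactly when
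$$\eta\ \ge\ n^{-3}\exp\{-C(1+n\lambda^2)\}$$
for some $C$. Thus $\eta$ can always be as small as $n^{-3}$, and the $L^1$ penalty lowers this threshold exponentially once $\lambda$ exceeds $n^{-1/2}$. Proposition 4 gives the exact threshold for an individual Matérn model, and Proposition 5 weakens (1) for general moment estimators. Proposition 6 shows that the choice $\eta\asymp\lambda^2$, which (1) rules out, gives domain selection. All proofs are in the Supplementary material at the end of the paper.

## 2 Methodology

### 2.1 Functional data framework

Take $\mathcal I=[0,1]$, write $\|\cdot\|_p$ for the norm of $L^p(\mathcal I)$, and let $\mathcal H$ be the Sobolev space $H^1(\mathcal I)$.

**Assumption 1.** In group $k=0,1$, $X=\mu_k+Z$. The means are continuous and $\delta=\mu_1-\mu_0\ne0$. The process $Z$ is centred Gaussian with continuous covariance function $\gamma$, and its covariance operator $\Gamma$ satisfies $\langle\Gamma1,1\rangle>0$.

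The last requirement is weaker than $\mathrm{Ker}(\Gamma)=\{0\}$. It handles the constant functions, which the derivative penalty does not see.

**Assumption 2.** Independent samples of $n_0$ and $n_1$ curves are observed, with $n=n_0+n_1$ and $\min(n_0,n_1)\ge\kappa n$ for a fixed $\kappa>0$. The estimators are the difference of sample means $\delta_n=\hat\mu_1-\hat\mu_0$ and the pooled sample covariance operator $\Gamma_n$, with divisor $m=n-2\ge1$.

**Assumption 3.** The tuning parameters $\lambda=\lambda_n\ge0$ and $\eta=\eta_n>0$ tend to zero.

Put $\|\beta\|_\Gamma^2=\langle\Gamma\beta,\beta\rangle$ and $\|\beta\|_n^2=\langle\Gamma_n\beta,\beta\rangle$. Let $\mathcal K$ be the reproducing kernel Hilbert space of $\gamma$, so that $\|\Gamma\beta\|_{\mathcal K}=\|\beta\|_\Gamma$ and $\langle u,\beta\rangle=\langle u,\Gamma\beta\rangle_{\mathcal K}$ for $u\in\mathcal K$. We say that $Z$ is of *Matérn type* $\nu>0$ if it is stationary with spectral density $f(\omega)\asymp(1+\omega^2)^{-\nu-1/2}$.

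### 2.2 An optimal linear classifier and its regularized version

The centroid classifier with direction $\beta$ has error
$$\mathrm{err}(\beta)=1-\Phi\left(\frac{|\langle\delta,\beta\rangle|}{2\|\beta\|_\Gamma}\right),$$
with the convention $0/0=0$. The Bayes error for equally weighted groups is $e^*=1-\Phi(\Delta/2)$, where
$$\Delta=\|\Gamma^{-1/2}\delta\|_2=\sup_{\beta\in\mathcal H}\frac{\langle\delta,\beta\rangle}{\|\beta\|_\Gamma}\in(0,\infty].$$
Proposition 6 of Park et al. (2022) is printed in the arXiv version with $\Gamma^{-1}$ in the limit; we read this as $\Gamma^{-1/2}$, in agreement with their Proposition 4.

Their estimator $\hat\beta$ minimizes over $\mathcal H$ the function
$$J_n(\beta)=\tfrac12\|\beta\|_n^2-\langle\delta_n,\beta\rangle+\lambda\|\beta\|_1+\tfrac\eta2\|\beta'\|_2^2 .$$
Since $\|\beta-\int\beta\|_\infty\le\|\beta'\|_2$ and $\|1\|_\Gamma>0$, we have
$$\|\beta\|_\infty\le C(\|\beta\|_\Gamma+\|\beta'\|_2). \tag{2}$$
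The same holds for $\|\cdot\|_n$ when $\|1\|_n>0$, which is almost surely the case. Hence $J_n$ is continuous and strongly convex on $\mathcal H$, and $\hat\beta$ exists and is unique. As in their Proposition 2, there is a function $\alpha$ with $|\alpha|\le1$ and $\alpha\hat\beta=|\hat\beta|$ such that
$$\langle\delta_n-\Gamma_n\hat\beta,v\rangle=\lambda\langle\alpha,v\rangle+\eta\langle\hat\beta',v'\rangle\qquad(v\in\mathcal H). \tag{3}$$
Taking $v=\hat\beta$ gives
$$x^2:=\|\hat\beta\|_n^2+\eta\|\hat\beta'\|_2^2=\langle\delta_n,\hat\beta\rangle-\lambda\|\hat\beta\|_1=-2J_n(\hat\beta). \tag{4}$$

The quantity $\mathrm{err}(\hat\beta)$ uses the true centroids. In practice a curve is assigned to group 1 when $\langle X-(\hat\mu_0+\hat\mu_1)/2,\hat\beta\rangle>0$. We write $\mathrm{err}_k$ for the probability, given the training data, that this rule misclassifies a curve from group $k$.

### 2.3 Properties of the regularized classifier in the population model

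Two population quantities govern the error. The first is the separation that survives penalization,
$$\Delta(\lambda,\eta)^2=\sup_{\beta\in\mathcal H}\{2\langle\delta,\beta\rangle-\|\beta\|_\Gamma^2-2\lambda\|\beta\|_1-\eta\|\beta'\|_2^2\}.$$
Interchanging suprema shows that $\Delta(\lambda,\eta)\uparrow\Delta$ as $\lambda,\eta\downarrow0$. The second is the Gaussian width
$$W(\lambda,\eta)=E\sup_{N_{\lambda,\eta}(\beta)\le1}\langle Z,\beta\rangle,\qquad N_{\lambda,\eta}(\beta)=\max\{\|\beta\|_\Gamma,\ \lambda\|\beta\|_1,\ \eta^{1/2}\|\beta'\|_2\}.$$
It is nonincreasing in both arguments, and its square plays the role of an effective dimension. We consider the three conditions
$$\log\frac1{n^3\eta}\le C(1+n\lambda^2), \tag{5}$$
$$\min\left\{\log\frac1{n^3\eta\log n},\ \log n\right\}\le C(1+n\lambda^2\log n), \tag{6}$$
$$n^{2\nu+1}\lambda^2+n^{2\nu+3}\eta\to\infty. \tag{7}$$
A sequence $(\lambda_n,\eta_n)$ is said to satisfy (5) or (6) if the inequality holds for some $C>0$ and all large $n$.

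**Proposition 1.** *Under Assumptions 1 and 3, $W(\lambda_n,\eta_n)=o(n^{1/2})$ in each of the following cases:*

*(i) condition (5) holds;*

*(ii) $Z$ has continuous paths and (6) holds;*

*(iii) $Z$ is of Matérn type $\nu$ and (7) holds.*

*Moreover, in every model satisfying Assumption 1, $W(0,\eta)=o(\eta^{-1/6})$ as $\eta\to0$.*

### 2.4 Properties of the regularized classifier in the sample model

We begin with a finite-sample bound. It does not require a solution of $\Gamma\beta=\delta$, or even that $\Delta<\infty$.

**Proposition 2.** *Under Assumptions 1 and 2 there is a constant $c$, depending only on $\kappa$, with the following property. For $0\le\lambda_-\le\lambda_+$, $0<\eta_-\le\eta_+$ and $t\ge1$, put*
$$\epsilon=c\,\frac{W(\lambda_-,\eta_-)+t}{n^{1/2}},\qquad D=\min\left\{(1-3\epsilon)\Delta(\lambda_+,\eta_+)-3\epsilon,\ \frac1{2\epsilon}\right\}.$$
*If $D>0$, then with probability at least $1-6e^{-t^2}$,*
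$$\max\{\mathrm{err}(\hat\beta),\mathrm{err}_0,\mathrm{err}_1\}\le1-\Phi(D/2)$$
*simultaneously for all $(\lambda,\eta)\in[\lambda_-,\lambda_+]\times[\eta_-,\eta_+]$.*

Propositions 1 and 2 together give sufficient conditions for consistency. Our main result shows that they are also necessary.

**Proposition 3.** *Suppose that Assumptions 2 and 3 hold.*

*(a) If $(\lambda_n,\eta_n)$ satisfies (5), then in every model satisfying Assumption 1, $\mathrm{err}(\hat\beta)$, $\mathrm{err}_0$ and $\mathrm{err}_1$ converge almost surely to $e^*$. For any fixed $C$ and any $\varrho_n\to0$, the convergence is uniform over all $(\lambda,\eta)\in[0,\varrho_n]\times(0,\varrho_n]$ that obey (5).*

*(b) If $(\lambda_n,\eta_n)$ does not satisfy (5), there is a fixed model satisfying Assumption 1, with $\mathrm{Ker}(\Gamma)=\{0\}$ and $\delta=\Gamma1$, in which*
$$\mathrm{pr}\{\mathrm{err}(\hat\beta)\ge e^*+c\}\to1$$
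*along a subsequence. Here $c>0$ depends only on $\kappa$.*

*(c) For the class of models with continuous paths, the first assertion of (a) and the assertion of (b) hold with (6) in place of (5).*

For $\lambda=O(n^{-1/2})$, condition (5) says that $n^3\eta$ is bounded away from zero. For $\lambda=(\log n/n)^{1/2}$ it allows $\eta$ to be any negative power of $n$. For $\lambda=n^{-1/4}$ it allows $\eta=\exp(-n^{1/2})$. The uniformity in (a) covers every data-driven choice within the admissible region, including cross-validation. The failure in (b) occurs although the optimal discriminant function is constant, and it cannot be repaired by moving the classification threshold.

The form of (5) has a simple source. A covariance can contain a noise component of rank proportional to $n$ that is spread over $p\approx n2^q/q$ short intervals. Fitting this noise costs about $\eta p^3$ in the derivative penalty and $\lambda(n/q)^{1/2}$ in the $L^1$ penalty. When (5) fails, some $q$ makes both costs negligible.

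Proposition 3 concerns classes of models. For Matérn covariances the threshold can be found model by model.

**Proposition 4.** *Suppose that Assumptions 1–3 hold, $Z$ is of Matérn type $\nu$, and $\Delta<\infty$. Then $\mathrm{err}(\hat\beta)\to e^*$ in probability if and only if (7) holds. In that case $\mathrm{err}(\hat\beta)$, $\mathrm{err}_0$ and $\mathrm{err}_1$ all converge to $e^*$ almost surely.*

For the covariance used in the simulations of Park et al. (2022), which has $\nu=3$, the condition is $n^7\lambda^2+n^9\eta\to\infty$.

Their result also applies to smoothed moment estimators. In that generality we obtain the following.

**Proposition 5.** *Suppose that Assumptions 1 and 3 hold. Let $\delta_n$ and $\gamma_n$ be any estimators for which $\Gamma_n$ is nonnegative definite, $\|\gamma_n-\gamma\|_\infty=O_p(a_n)$ and $\|\delta_n-\delta\|_\infty=O_p(b_n)$. If*
$$a_n+b_n^2=o(\lambda_n^2+\eta_n),$$
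*then $\mathrm{err}(\hat\beta)\to e^*$ in probability.*

This condition follows from (1), and it places no restriction on the ratio $\lambda/\eta$.

### 2.5 Implications for domain selection

Suppose now that $\delta=\Gamma\beta_0$ with $\beta_0\in\mathcal H$. Define
$$\mathcal U=\{u\in\mathcal K:\ \|u\|_\infty\le1,\ u\beta_0=|\beta_0|\}.$$
This set is closed and convex. If it is nonempty, it has a unique element $u_0$ of least $\mathcal K$-norm. This is the minimal norm certificate of Duval and Peyré (2015), who use it to study the deconvolution of point masses. We adapt their idea to an estimated operator and a discriminant function whose support contains intervals.

**Proposition 6.** *Suppose that Assumptions 1–3 hold, $Z$ has continuous paths, $\mathrm{Ker}(\Gamma)=\{0\}$, $\delta=\Gamma\beta_0$ with $\beta_0\in\mathcal H$, and $\mathcal U$ is nonempty. Let $\eta_n\asymp\lambda_n^2$ and $\liminf n^{3/8}\lambda_n>0$. Then, almost surely:*

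*(a) $\mathrm{err}(\hat\beta)\to e^*$ and $\|\hat\beta-\beta_0\|_\infty\to0$;*

*(b) on each compact subset of $\{t:|u_0(t)|<1\}$, $\hat\beta$ is identically zero for all large $n$.*

*If $\gamma(s,t)=e^{-\theta|s-t|}$ with $\theta>0$, then $\mathcal U$ is nonempty whenever $\{\beta_0>0\}$ and $\{\beta_0<0\}$ have disjoint closures. In that case $\{|u_0|=1\}$ is the support of $\beta_0$, and the support of $\hat\beta$ converges to it almost surely in Hausdorff distance.*

**Remark 1.** The necessary conditions above concern fully observed Gaussian curves and sample moments. We do not claim that the conditions of Propositions 5 and 6 are necessary, or that Proposition 2 gives optimal rates. For other covariances the set $\{|u_0|=1\}$ may be larger than the support of $\beta_0$.

## Supplementary material

### S1 Background material

We use the following results.

**(F1) Gaussian concentration.** Let $F$ be an integrable supremum of a separable centred Gaussian process with variances at most one, or a 1-Lipschitz function of a standard normal vector. Then $\mathrm{pr}\{\pm(F-EF)\ge t\}\le e^{-t^2/2}$. Consequently, for every $a$,
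$$EF\le a+\{-2\log\mathrm{pr}(F\le a)\}^{1/2}. \tag{S1}$$
The use of small ball probabilities to measure complexity goes back to Kuelbs and Li (1993).

**(F2) Gaussian correlation** (Royen, 2014). Under a centred Gaussian measure, closed symmetric convex sets are nonnegatively correlated.

**(F3) Matrix deviation** (Liaw et al., 2017, Theorem 1.4). Let $G$ be an $m\times d$ standard normal matrix, $g$ a standard normal vector, and $T$ a subset of the unit ball of $\mathbb R^d$. With probability at least $1-e^{-t^2}$,
$$\sup_{w\in T}\big||Gw|-m^{1/2}|w|\big|\le C\Big(E\sup_{w\in T}g^{\top}w+t\Big).$$

**(F4) Singular values** (Davidson and Szarek, 2001). For $k\ge l$, all singular values of a $k\times l$ standard normal matrix lie within $l^{1/2}+t$ of $k^{1/2}$ with probability at least $1-2e^{-t^2/2}$.

**(F5) Small balls.** A process of Matérn type $\nu$ satisfies $\mathrm{pr}(\|Z\|_\infty\le a)\ge\exp(-Ca^{-1/\nu})$ for $0<a\le1$. This is Lemma 3 of van der Vaart and van Zanten (2011) for the density $(1+\omega^2)^{-\nu-1/2}$, and it extends to comparable densities by Anderson's inequality.

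Under Assumption 2, normal sampling theory gives
$$\Gamma_n=m^{-1}\sum_{i=1}^mZ_i\otimes Z_i,\qquad\delta_n=\delta+d_nZ^*,\qquad\frac4n\le d_n^2=\frac1{n_0}+\frac1{n_1}\le\frac2{\kappa n},$$
where $Z^*,Z_1,\dots,Z_m$ are independent copies of $Z$.

**Lemma S1.** *Let $N\ge\|\cdot\|_\Gamma$ be a continuous norm on $\mathcal H$ with $W_N=E\sup_{N(\beta)\le1}\langle Z,\beta\rangle<\infty$. Let $t\ge1$ and $\epsilon=c(W_N+t)n^{-1/2}$, with $c=c(\kappa)$ large enough. With probability at least $1-3e^{-t^2}$, for all $\beta\in\mathcal H$ and $k=0,1$,*
$$\big|\|\beta\|_n-\|\beta\|_\Gamma\big|\le\epsilon N(\beta),\qquad|\langle\hat\mu_k-\mu_k,\beta\rangle|\le\epsilon N(\beta)/2 .$$
*On this event, if $\epsilon\le1$, also $|\langle(\Gamma_n-\Gamma)v,w\rangle|\le6\epsilon N(v)N(w)$ for all $v,w\in\mathcal H$.*

*Proof.* For finitely many $\beta$ in the unit ball of $N$, the first bound is (F3). Pass to a countable dense subset by monotone convergence. The second bound is (F1), since $n_k^{1/2}(\hat\mu_k-\mu_k)$ has the law of $Z$. For $\epsilon\le1$ the first bound gives $|\|\beta\|_n^2-\|\beta\|_\Gamma^2|\le3\epsilon N(\beta)^2$, and polarization gives the last claim. ∎

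### S2 Proof of Proposition 1

The next lemma is a functional counterpart of bounds on localized widths of convex hulls, such as those of Bellec (2019).

**Lemma S2.** *Let $V$ be a subspace of dimension at most $K$ of the Gaussian space generated by $Z$. Put $R=Z-E(Z\mid V)$ and $\sigma^2=\sup_t\mathrm{var}\,R(t)$. For every integer $p\ge1$, every $\tau\ge2$ and every $\eta>0$,*
$$W(\lambda,\eta)\le(K+p)^{1/2}+\frac{\sigma}{p\eta^{1/2}}, \tag{S2}$$
*and, if $\lambda>0$,*
$$W(\lambda,\eta)\le K^{1/2}+\frac{\sigma\tau}\lambda+\frac{2\sigma}{p\eta^{1/2}}+\big(1+4pe^{-\tau^2/2}\big)^{1/2}. \tag{S3}$$

*Proof.* Write $E(Z\mid V)=\sum_i\xi_if_i$, with $(\xi_i)$ an orthonormal basis of $V$. Then $\sum_i\langle f_i,\beta\rangle^2+\mathrm{var}\langle R,\beta\rangle=\|\beta\|_\Gamma^2$. Hence $W\le K^{1/2}+EF$, where $F=\sup\{\langle R,\beta\rangle:N_{\lambda,\eta}(\beta)\le1\}$, and (F1) applies to $F$.

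Let $\Pi$ average over each of $p$ equal cells of $\mathcal I$. Poincaré's inequality gives $\|\beta-\Pi\beta\|_2\le\|\beta'\|_2/p$, so
$$\langle R,\beta\rangle\le\|\Pi R\|_\infty\|\beta\|_1+\|R\|_2\|\beta'\|_2/p .$$
To obtain (S2), add the $p$ cell averages of $Z$ to $V$. Then $\Pi R=0$, while $\sigma$ does not increase and $E\|R\|_2\le\sigma$.

To obtain (S3), keep $V$ unchanged. Each cell average of $R$ has variance at most $\sigma^2$, and $\mathrm{pr}(\|R\|_2\le2\sigma)\ge3/4$. By (F2),
$$\mathrm{pr}(\|R\|_2\le2\sigma,\ \|\Pi R\|_\infty\le\sigma\tau)\ge\tfrac34\big(1-e^{-\tau^2/2}\big)^p\ge\tfrac34\exp\big(-2pe^{-\tau^2/2}\big).$$
On this event $F\le\sigma\tau/\lambda+2\sigma/(p\eta^{1/2})$. Now apply (S1). ∎

*Cases (i) and (ii).* Put $\ell=1$ in case (i) and $\ell=\log n$ in case (ii). We first choose $V$ with $K\le n^{1/2}$ and $\varsigma:=\sigma\ell^{1/2}\to0$. In case (i), take the span of the values of $Z$ on an equally spaced grid, and use the continuity of $\gamma$.

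In case (ii), let $\mathcal N(a)$ be the covering number of $\mathcal I$ at radius $a$ for the distance $[\mathrm{var}\{Z(s)-Z(t)\}]^{1/2}$. Split $\mathcal I$ into finitely many short intervals. The expected oscillation of $Z$ on each is uniformly small, so Sudakov's minoration on each interval gives $a^2\log\mathcal N(a)\to0$ as $a\to0$ (Ledoux and Talagrand, 1991, Ch. 3). There is therefore a net of at most $n^{1/2}$ points with radius $o\{(\log n)^{-1/2}\}$. Let $V$ be spanned by the values of $Z$ on this net.

Fix $M\ge2$, put $z=n\lambda^2\ell$, and suppose first that $n^3\eta\ell\ge e^{-C(1+z)}$. If $z\le1$, then (S2) with $p=\lceil n/M\rceil$ gives
$$n^{-1/2}W\le M^{-1/2}+Me^C\varsigma+o(1).$$
If $z>1$, then (S3) with $p=\lceil ne^{Cz}\rceil$ and $\tau^2=2(C+M)z$ gives
$$n^{-1/2}W\le\{2(C+M)\}^{1/2}\varsigma+2\varsigma+(8e^{-M})^{1/2}+o(1).$$

The only other possibility arises in case (ii), when $\log n\le C(1+z)$. Then $n\lambda^2\ge1/(2C)$ for large $n$. A centred Gaussian measure on $C[0,1]$ charges every centred ball, so (S1), applied on the event $\|Z\|_\infty\le1/M$, gives $n^{-1/2}W\le(2C)^{1/2}/M+o(1)$. In all cases, let $n\to\infty$ and then $M\to\infty$.

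*Case (iii).* Put $s=\nu+1/2$. We claim that for all $K\ge1$,
$$W(K^{-s},0)+W(0,K^{-2s-2})\le CK^{1/2}. \tag{S4}$$
For the first term, the supremum in the definition of $W$ is at most $K^s\|Z\|_\infty$. Apply (S1) on the event $\|Z\|_\infty\le K^{-\nu}$, which has probability at least $e^{-CK}$ by (F5).

For the second term, $Z$ has the law of $Y+Y'$, where $Y$ has spectral density $f(\omega)/(1+\omega^2)$ and is of Matérn type $\nu+1$. Integration by parts and (2) give
$$|\langle Y+Y',\beta\rangle|\le C\|Y\|_\infty(\|\beta\|_\Gamma+\|\beta'\|_2).$$
The supremum is thus at most $CK^{s+1}\|Y\|_\infty$. Apply (S1) on the event $\|Y\|_\infty\le K^{-\nu-1}$. This proves (S4).

Under (7), $K=\min\{\lambda^{-1/s},\eta^{-1/(2s+2)}\}$ is $o(n)$, and monotonicity of $W$ proves case (iii).

*The last assertion.* Fix $V$ and take $p=\max\{1,\lceil(\sigma^2/\eta)^{1/3}\rceil\}$ in (S2). Then $W(0,\eta)\le(K+1)^{1/2}+2\sigma^{1/3}\eta^{-1/6}$, and $\sigma$ can be made arbitrarily small. ∎

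### S3 Proof of Proposition 2

**Lemma S3.** *Let $0<\epsilon\le1/2$ and $N=N_{\lambda,\eta}(\hat\beta)$. Suppose that $\|\hat\beta\|_\Gamma\le\|\hat\beta\|_n+\epsilon N$ and that $x>2\epsilon$, with $x$ as in (4). Then every number $A\ge\langle\delta_n,\hat\beta\rangle-\epsilon N$ is positive and satisfies*
$$A\ge\min\left\{\frac{x-2\epsilon}{1+2\epsilon},\ \frac1{2\epsilon}\right\}\|\hat\beta\|_\Gamma .$$

*Proof.* Put $y=\lambda\|\hat\beta\|_1$. Since $N\le\max(x+\epsilon N,y)$, we have $N\le2x+y$. By (4),
$$A\ge(x-2\epsilon)x+(1-\epsilon)y,\qquad\|\hat\beta\|_\Gamma\le(1+2\epsilon)x+\epsilon y .$$
Compare the coefficients of $x$ and of $y$. ∎

Write $\Delta_+=\Delta(\lambda_+,\eta_+)$ and let $b$ attain the supremum that defines it. The assumption $D>0$ gives $\epsilon<1/3$ and $\Delta_+>3\epsilon$. The population version of (4) is
$$\langle\delta,b\rangle-\lambda_+\|b\|_1=\|b\|_\Gamma^2+\eta_+\|b'\|_2^2=\Delta_+^2 .$$
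With probability at least $1-6e^{-t^2}$, the bounds of Lemma S1 hold for $N_{\lambda_-,\eta_-}$ and, by (F1),
$$\|b\|_n\le(1+\epsilon)\|b\|_\Gamma,\qquad\langle\delta_n-\delta,b\rangle\ge-\epsilon\|b\|_\Gamma .$$
Work on this event and take any $(\lambda,\eta)$ in the rectangle. The bounds of Lemma S1 then hold for the larger norm $N_{\lambda,\eta}$. Minimizing $J_n$ over positive multiples of $b$ gives
$$x\ge\frac{\langle\delta_n,b\rangle-\lambda\|b\|_1}{(\|b\|_n^2+\eta\|b'\|_2^2)^{1/2}}\ge\frac{\Delta_+-\epsilon}{1+\epsilon}.$$
Hence $(x-2\epsilon)/(1+2\epsilon)\ge(1-3\epsilon)\Delta_+-3\epsilon>0$.

The errors $\mathrm{err}(\hat\beta)$, $\mathrm{err}_0$ and $\mathrm{err}_1$ equal $1-\Phi\{A/(2\|\hat\beta\|_\Gamma)\}$, where $A$ is, respectively,
$$|\langle\delta,\hat\beta\rangle|,\qquad A_0=\langle\delta_n+2(\hat\mu_0-\mu_0),\hat\beta\rangle,\qquad A_1=\langle\delta_n-2(\hat\mu_1-\mu_1),\hat\beta\rangle .$$
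Lemma S3 applies to all three. ∎

### S4 Proof of Proposition 3

**Sufficiency.** Whenever $W(\lambda_n,\eta_n)=o(n^{1/2})$, apply Proposition 2 with $t=2(\log n)^{1/2}$. Then $\epsilon\to0$ and $D\to\Delta$. By the Borel–Cantelli lemma, each of the three errors has upper limit at most $e^*$ almost surely. If $\Delta=\infty$, this proves convergence. If $\Delta<\infty$, convergence follows from $\mathrm{err}(\hat\beta)\ge e^*$ and $A_0+A_1=2\langle\delta,\hat\beta\rangle\le2\Delta\|\hat\beta\|_\Gamma$. Proposition 1 now gives the convergence in (a) and (c).

For uniformity, a pair that obeys (5) and has $\lfloor n\lambda^2\rfloor=i$ lies in the rectangle with corners
$$\big((i/n)^{1/2},\ n^{-3}e^{-C(2+i)}\big)\quad\text{and}\quad(\varrho_n,\varrho_n).$$
At most $n+1$ rectangles are needed, and their lower corners obey (5) with constant $2C$. Applying Proposition 1 to the worst corner for each $n$ shows that the largest of their widths is $o(n^{1/2})$. The total failure probability, at most $6(n+1)n^{-4}$, is summable.

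**Necessity.** We treat (b) and (c) together. In (b), put $\ell=1$ and $L=\min[\log\{1/(n^3\eta)\},n]$. In (c), put $\ell=\log n$ and let $L$ be the left side of (6). In both cases $L/(1+n\lambda^2\ell)\to\infty$ along a subsequence; in (b) this uses $\lambda\to0$.

*Step 1: the scales.* Along this subsequence choose integers $q$ with $q/(1+n\lambda^2\ell)\to\infty$ and $q/L\to0$. Put $r=\lfloor n/(10q)\rfloor$ and $p=r2^q$. Then $rq/n\to1/10$, and
$$\ell\lambda^2r\le n\lambda^2\ell/q\to0,\qquad\ell\eta p^3\le8^qe^{-L}\to0,\qquad\ell/p\to0 .$$
In (c) we also have $p\le n^2$ eventually.

Pass to a sparser subsequence $n(1)<n(2)<\cdots$. Write $q_j,r_j,p_j,\ell_j$ for the values at $n(j)$, and put $h_j=2^{-j}/p_j$. We can arrange that
$$\ell_j\big(\lambda_{n(j)}^2r_j+\eta_{n(j)}p_j^3+1/p_j\big)\le2^{-8j}, \tag{S5}$$
$$1+j+\sum_{l<j}r_lq_l\le n(j)/10,\qquad\max(h_j^2,e_j^2)\le4^{-j}\min_{l<j}\eta_{n(l)}, \tag{S6}$$
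for suitable numbers $e_j\in(0,4^{-j}]$.

*Step 2: the model.* Divide $[2^{-j},2^{1-j}]$ into $p_j$ cells of length $h_j$, indexed by $i\in\{1,\dots,r_j\}$ and $\omega\in\{-1,1\}^{q_j}$. Let $\psi_{ji\omega}$ be one full period of a unit sine wave on cell $(i,\omega)$, and zero elsewhere. Take independent standard normal variables $\zeta_0,\zeta_1,\dots$ and vectors $\xi_{ji}\in\mathbb R^{q_j}$. Set $\mu_0=0$, $\mu_1=1$ and
$$Z=\zeta_0+Y+\sum_{j\ge1}Z^{(j)},\qquad Y(t)=\sum_{j\ge1}e_j\zeta_j\cos(\pi jt),\qquad Z^{(j)}=\frac{4^{-j}}{(\ell_jq_j)^{1/2}}\sum_{i,\omega}(\omega^\top\xi_{ji})\psi_{ji\omega}.$$
The covariance of $Z^{(j)}$ is continuous and bounded by $16^{-j}$, so $\gamma$ is continuous. The constant and cosine terms make $\mathrm{Ker}(\Gamma)$ trivial. Every term except $\zeta_0$ integrates to zero, so $\Gamma1=1=\delta$ and $\Delta=1$. In (c),
$$E\|Z^{(j)}\|_\infty\le4^{-j}\{2\log(2p_j)/\ell_j\}^{1/2}=O(4^{-j}),$$
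so $Z$ has continuous paths. From now on $n=n(j)$, $j\to\infty$, and we drop the subscript from $q_j,r_j,p_j,\ell_j,h_j$.

*Step 3: the estimator is bounded.* Split $Z$ into the terms with index at most $j$ and the remainder. By (S6), the first part is generated by at most $n/5$ standard normal variables. The remainder has a primitive $U$ with $U(0)=U(1)=0$ and
$$E\|U\|_2^2\le\sum_{l>j}(h_l^2+e_l^2)\le4^{-j}\eta .$$
Its inner product with $\beta$ is at most $\|U\|_2\|\beta'\|_2$ in absolute value.

Apply (F4) to the first part, noting that $5^{-1/2}<1/2$, and apply Markov's inequality to the remainder. There are numbers $\varepsilon_j\to0$ such that, with probability tending to one, every $\beta\in\mathcal H$ satisfies
$$\tfrac12\|\beta\|_\Gamma-\varepsilon_j\eta^{1/2}\|\beta'\|_2\le\|\beta\|_n\le\tfrac32\|\beta\|_\Gamma+\varepsilon_j\eta^{1/2}\|\beta'\|_2, \tag{S7}$$
$$|\langle\delta_n,\beta\rangle|\le(1+\kappa^{-1/2})\|\beta\|_\Gamma+\varepsilon_j\eta^{1/2}\|\beta'\|_2 .$$
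By (4), for large $j$ we get $\|\hat\beta\|_\Gamma\le3x$ and $x^2\le\langle\delta_n,\hat\beta\rangle\le C_\kappa x$, with $C_\kappa=4+3\kappa^{-1/2}$. Thus
$$\eta^{1/2}\|\hat\beta'\|_2\le C_\kappa,\qquad\|\hat\beta\|_\Gamma\le3C_\kappa . \tag{S8}$$

*Step 4: a cheap direction that fits noise.* Let $\xi^*_{ji}$ be the vectors that generate $Z^*$, let $\omega_i$ be the vector of signs of $\xi^*_{ji}$, and put
$$b=\frac{2\cdot4^j\ell^{1/2}}{hr^{1/2}}\sum_{i=1}^r\psi_{ji\omega_i}.$$
Direct calculation gives $\langle1,b\rangle=0$, $\langle Z^{(l)},b\rangle=0$ for $l\ne j$, and
$$\langle Z^{(j)},b\rangle=(rq)^{-1/2}\sum_i\omega_i^\top\xi_{ji},\qquad\|b\|_1\le2\cdot4^j(\ell r)^{1/2},\qquad\|b'\|_2^2=8\pi^22^{7j}\ell p^3 .$$
By (S5), $\lambda\|b\|_1$, $\eta\|b'\|_2^2$ and $h\|b\|_1$ all tend to zero. Since $b$ integrates to zero on each cell, $|\langle Y,b\rangle|\le h\|b\|_1\|Y'\|_\infty$, and $E\|Y'\|_\infty^2<\infty$. Therefore $\|b\|_\Gamma\to1$, uniformly in the signs. By the law of large numbers,
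$$\langle\delta_n,b\rangle=d_n(2rq/\pi)^{1/2}+o_p(1)\ge\{4/(5\pi)\}^{1/2}+o_p(1),$$
and $\{4/(5\pi)\}^{1/2}>1/2$. As $b$ is independent of $\Gamma_n$, we also have $\|b\|_n\to1$ and $\langle\Gamma_n1,b\rangle\to0$ in probability.

*Step 5: conclusion.* Write $\hat\beta=a+u$ with $a=\int\hat\beta=\langle\delta,\hat\beta\rangle$, so that $\|\hat\beta\|_\Gamma^2=a^2+\|u\|_\Gamma^2$. Take $v=b$ in (3) and use (S7) and (S8). With probability tending to one,
$$\tfrac12\le\langle\Gamma_n\hat\beta,b\rangle\le|a|\,|\langle\Gamma_n1,b\rangle|+\|u\|_n\|b\|_n\le\tfrac32\|u\|_\Gamma+o_p(1).$$
Hence, with probability tending to one, $\|u\|_\Gamma\ge1/4$ and
$$\frac{\langle\delta,\hat\beta\rangle^2}{\|\hat\beta\|_\Gamma^2}\le1-\frac1{144C_\kappa^2}.$$
Since $\Delta=1$, this proves necessity. ∎

### S5 Proof of Proposition 4

Sufficiency follows from Proposition 1(iii) and the first paragraph of Section S4. For necessity, put $s=\nu+1/2$ and pass to a subsequence on which $\lambda_*=n^s\lambda$ and $\eta_*=n^{2s+2}\eta$ are bounded. Constants may depend on the model and on these bounds, but not on the numbers $M$ and $\varepsilon$ introduced below until $M$ has been fixed. Inequalities involving the data are asserted on events whose probability tends to one.

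Define $A(v)=n^{-s}\|v\|_1$ and $B(v)=n^{-s-1}\|v'\|_2$, and write $\hat A,\hat B$ for their values at $\hat\beta$. Put
$$g=\delta_n-\Gamma_n\hat\beta,\qquad S=\|\hat\beta\|_\Gamma,\qquad\rho=1+\|\hat\beta\|_n,\qquad T=\lambda_*+\eta_*\hat B .$$
By (3),
$$|\langle g,v\rangle|\le\lambda_*A(v)+\eta_*\hat B\,B(v),\qquad\langle g,\hat\beta\rangle=\lambda_*\hat A+\eta_*\hat B^2 . \tag{S9}$$
For $M\ge1$, apply Lemma S1 with $t=n^{1/2}$ to the two norms in (S4), with $K=Mn$. Since $|\langle\delta,v\rangle|\le\Delta\|v\|_\Gamma$, we obtain, for all $v\in\mathcal H$,
$$\Theta(v):=\|v\|_n+|\langle\delta_n,v\rangle|\le CM^{1/2}\|v\|_\Gamma+CM^{-\nu}\min\{A(v),B(v)\}. \tag{S10}$$

*Step 1: test functions.* Fix an integer $k>s$ and a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Let $p=4n$, and let $V$ be the span of
$$\psi_i(t)=p^{s+1/2}\varphi^{(k)}(pt-i+1)\qquad(i=1,\dots,p).$$
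For $v=\sum c_i\psi_i$ we have $\|v\|_2\asymp p^s|c|$ and $\|v'\|_2\le Cp\|v\|_2$. Also, $v$ is the $k$th derivative of a compactly supported function with $L^2$ norm at most $Cp^{-k}\|v\|_2$.

Now $\|v\|_\Gamma^2=\int|\mathcal Fv|^2f$, where $\mathcal F$ is the Fourier transform. Jensen's inequality for $y\mapsto(1+y)^{-s}$ bounds this below by $cp^{-2s}\|v\|_2^2$. The inequality $f(\omega)\le Cp^{-2s}\{1+(p/|\omega|)^{2k}\}$ bounds it above by $Cp^{-2s}\|v\|_2^2$. Hence
$$\|v\|_\Gamma\asymp|c|,\qquad A(v)+B(v)\le C\|v\|_\Gamma\qquad(v\in V). \tag{S11}$$
Furthermore, for each fixed $w\in\mathcal K$,
$$\sup\{|\langle w,v\rangle|:v\in V,\ \|v\|_\Gamma\le1\}\to0 . \tag{S12}$$
For smooth $w$, integration by parts bounds the supremum by $O(p^{s-k})$. Truncating the spectral representation shows that smooth functions are dense in $\mathcal K$, which gives the general case. In particular (S12) holds for $\delta$, because $\|\delta\|_{\mathcal K}=\Delta<\infty$.

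*Step 2: the residual is controlled by the penalty.* The function
$$g-\delta=d_nZ^*-m^{-1}\sum_i\langle Z_i,\hat\beta\rangle Z_i$$
is a combination of $Z^*,Z_1,\dots,Z_m$ whose coefficient vector has length at least $cn^{-1/2}\rho$. The inner products of these curves with a $\|\cdot\|_\Gamma$-orthonormal basis of $V$ form a $4n\times(n-1)$ standard normal matrix. By (F4), its least singular value is at least $n^{1/2}/2$. With (S12), it follows that $\langle g,v\rangle\ge c\rho$ for some $v\in V$ with $\|v\|_\Gamma=1$. Then (S9) and (S11) give
$$\rho\le CT . \tag{S13}$$

*Step 3: consequences of a small error.* Fix a small $\varepsilon>0$, and choose $b_0\in\mathcal H$ with $\|b_0\|_\Gamma=1$ and $\langle\delta,b_0\rangle\ge\Delta(1-\varepsilon^2/8)$. Let $\mathcal E$ be the event that $S>0$ and $|\langle\delta,\hat\beta\rangle|\ge\Delta(1-\varepsilon^2/8)S$. For $\|v\|_\Gamma=1$ we have $\|\Gamma v-\delta/\Delta\|_{\mathcal K}^2=2-2\langle\delta,v\rangle/\Delta$. So on $\mathcal E$,
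$$\hat\beta=\pm Sb_0+u,\qquad\|u\|_\Gamma\le\varepsilon S .$$
Since $A(b_0),B(b_0)\to0$ and $|\langle g,u\rangle|\le\rho\Theta(u)$, (S9) yields
$$T\min(\hat A,\hat B)\le\lambda_*\hat A+\eta_*\hat B^2\le\rho\,\Theta(u)+o(1)ST . \tag{S14}$$
Dividing by $T$ and using (S13) gives $\min\{A(u),B(u)\}\le C\Theta(u)+o(1)S$. Insert this in (S10), and fix $M$, independently of $\varepsilon$, so large that the term in $\Theta(u)$ can be absorbed. The result is $\Theta(u)\le C\varepsilon S$.

We have $\|b_0\|_n\to1$ and $\langle\delta_n-\delta,b_0\rangle\to0$ in probability. For small $\varepsilon$, (4) therefore gives
$$S^2/4+\eta_*\hat B^2\le\langle\delta_n,\hat\beta\rangle\le CS .$$
Thus $S$, $\rho$ and $T$ are bounded by a constant. Returning to (S14), we find that on $\mathcal E$,
$$S\le C,\qquad\|u\|_n\le C\varepsilon,\qquad\eta_*\hat B\le C\varepsilon^{1/2}. \tag{S15}$$

*Step 4: contradiction.* As $\|\psi_i\|_1\le Cp^{s-1/2}$, there is a constant $\tau$ with $\lambda\|\psi_i\|_1\le\tau d_n$ for all $i$. Put $\zeta_i=\langle Z^*,\psi_i\rangle$ and
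$$b=p^{-1/2}\sum_i\mathrm{sign}(\zeta_i)\,1(|\zeta_i|>\tau)\,\psi_i .$$
By (S11), $\|b\|_\Gamma\le C$, and the covariance matrix of $(\zeta_i)$ has eigenvalues bounded away from zero and infinity. So $p^{-1}\sum_i(|\zeta_i|-\tau)_+$ has mean bounded away from zero, and is a $Cp^{-1/2}$-Lipschitz function of a standard normal vector. By (F1) and (S12), there is a constant $c_1>0$ such that
$$\langle\delta_n,b\rangle-\lambda\|b\|_1\ge d_np^{-1/2}\sum_i(|\zeta_i|-\tau)_+-o(1)\ge c_1 .$$
Since $b$ is independent of $\Gamma_n$, we have $\|b\|_n\le C$ and $\langle\Gamma_nb_0,b\rangle=\langle\Gamma b_0,b\rangle+o_p(1)=o_p(1)$, again by (S12). On $\mathcal E$, (S9) and (S15) now give
$$c_1\le S|\langle\Gamma_nb_0,b\rangle|+\|u\|_n\|b\|_n+\eta_*\hat B\,B(b)\le C\varepsilon^{1/2}+o_p(1).$$
This is impossible for small $\varepsilon$, so $\mathrm{pr}(\mathcal E)\to0$. Outside $\mathcal E$, $\mathrm{err}(\hat\beta)\ge1-\Phi\{\Delta(1-\varepsilon^2/8)/2\}>e^*$. ∎

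### S6 Proof of Proposition 5

With probability tending to one, $\|1\|_n>0$, so $\hat\beta$ is well defined. For every $\beta\in\mathcal H$,
$$\|\beta\|_\Gamma\le\|\beta\|_n+\|\gamma_n-\gamma\|_\infty^{1/2}\|\beta\|_1,\qquad|\langle\delta_n-\delta,\beta\rangle|\le\|\delta_n-\delta\|_\infty\|\beta\|_1 .$$
By (2), $\|\beta\|_1\le CN_{\lambda,\eta}(\beta)/\max(\lambda,\eta^{1/2})$. For any fixed $\epsilon>0$, both error terms are therefore at most $\epsilon N_{\lambda,\eta}(\beta)$ for all $\beta$, with probability tending to one.

For each fixed $b\in\mathcal H$, $x^2\ge-2J_n(b)$, and the right side converges in probability to $2\langle\delta,b\rangle-\|b\|_\Gamma^2$. Thus $\mathrm{pr}(x>\Delta')\to1$ for every $\Delta'<\Delta$. Apply Lemma S3 with $A=\langle\delta,\hat\beta\rangle$, and let $\epsilon\downarrow0$ and $\Delta'\uparrow\Delta$. ∎

### S7 Proof of Proposition 6

Condition (5) holds, so $\mathrm{err}(\hat\beta)\to e^*$ almost surely. Put
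$$h=\hat\beta-\beta_0,\qquad u_n=-\Gamma h/\lambda,\qquad z_n=\delta_n-\delta-(\Gamma_n-\Gamma)\hat\beta,\qquad N=N_{0,\eta}.$$
Then $\delta_n-\Gamma_n\hat\beta=\lambda u_n+z_n$.

By Proposition 1, $n^{-1/2}W(0,\eta)=o(n^{-1/2}\lambda^{-1/3})=o(\lambda)$. Apply Lemma S1 with $t=2(\log n)^{1/2}$ to $N$, and also to a multiple of $\|\cdot\|_1$, whose width is finite because $E\|Z\|_\infty<\infty$. Almost surely, uniformly in $v\in\mathcal H$,
$$|\langle z_n,v\rangle|\le o(\lambda)\{1+N(\hat\beta)\}N(v),\qquad\|z_n\|_\infty\le o(\lambda)(1+\|\hat\beta\|_1).$$
The rest of the argument is deterministic.

*Uniform convergence.* The sign conditions on $\alpha$ and $u_0$ give $\langle\alpha-u_0,h\rangle\ge0$. Taking $v=h$ in (3), we obtain
$$\|h\|_\Gamma^2+\eta\|h'\|_2^2\le\lambda\|u_0\|_{\mathcal K}\|h\|_\Gamma-\eta\langle\beta_0',h'\rangle+o(\lambda)\{1+N(h)\}N(h). \tag{S16}$$
As $\eta\asymp\lambda^2$, this implies $N(h)=O(\lambda)$. By (2), $h$ is bounded in $\mathcal H$. Since $\|h\|_\Gamma\to0$ and $\mathrm{Ker}(\Gamma)=\{0\}$, it converges weakly to zero in $\mathcal H$, and hence uniformly. This proves (a), and shows that $\|z_n\|_\infty=o(\lambda)$.

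*Convergence of the certificate.* Weak convergence gives $\eta\langle\beta_0',h'\rangle=o(\lambda^2)$. Dividing (S16) by $\lambda^2$ then shows that $\limsup\|u_n\|_{\mathcal K}\le\|u_0\|_{\mathcal K}$. Bounded subsets of $\mathcal K$ are equicontinuous, so any weakly convergent subsequence of $(u_n)$ converges uniformly, say to $u$.

Divide (3) by $\lambda$ and use $\eta/\lambda\to0$. It follows that $\alpha\to u$ weakly in $L^2$ along this subsequence. Now $|\alpha|\le1$, and by (a), $\alpha$ eventually equals $\mathrm{sign}\,\beta_0$ on each compact subset of $\{\beta_0\ne0\}$. So $u\in\mathcal U$ and $\|u\|_{\mathcal K}\le\|u_0\|_{\mathcal K}$, which forces $u=u_0$. Therefore $u_n\to u_0$ uniformly.

*Zero regions.* Equation (3) says that $\hat\beta'$ is absolutely continuous, with
$$\eta\hat\beta''=\lambda(\alpha-u_n)-z_n\quad\text{a.e.},\qquad\hat\beta'(0)=\hat\beta'(1)=0 .$$
Let $F\subset\{|u_0|<1\}$ be compact. Choose $\varepsilon,d>0$ such that $|u_0|\le1-2\varepsilon$ within distance $d$ of $F$. For large $n$, $\hat\beta''\ge\varepsilon\lambda/\eta$ at almost every point of this neighbourhood where $\hat\beta>0$.

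Suppose that $\hat\beta(t)>0$ for some $t\in F$. By reflection and the boundary conditions, we may assume that $t<1$ and $\hat\beta'(t)\ge0$. Then $\hat\beta$ stays positive to the right of $t$, and $\hat\beta'(t+w)\ge\varepsilon\lambda w/\eta$ for $0\le w\le\min(d,1-t)$. If $1-t\le d$, this contradicts $\hat\beta'(1)=0$. Otherwise $\hat\beta(t+d)\ge\varepsilon d^2\lambda/(2\eta)$, which contradicts (a) for large $n$, because $\lambda/\eta\to\infty$. Negative values are excluded in the same way. This proves (b).

*The exponential covariance.* Here $\mathcal K=H^1(\mathcal I)$, with
$$\|u\|_{\mathcal K}^2=\tfrac12\{u(0)^2+u(1)^2\}+\frac1{2\theta}\int_0^1(u'^2+\theta^2u^2).$$
If the closures of the two sign sets are disjoint, then $\mathcal U$ contains a Lipschitz function. By continuity, $|u_0|=1$ on the support of $\beta_0$.

Consider a component $(a,b)$ of the complement whose endpoints both lie in the support. Given the endpoint values, the unique minimizer of the norm on $(a,b)$ solves $u''=\theta^2u$, so
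$$|u(t)|\le\frac{\sinh\{\theta(b-t)\}+\sinh\{\theta(t-a)\}}{\sinh\{\theta(b-a)\}}<1 .$$
On a component $[0,b)$ the minimizer is $\pm e^{-\theta(b-t)}$, and a component $(a,1]$ is symmetric. Replacing $u_0$ by the minimizer on any one component keeps it in $\mathcal U$, so the two coincide there. Thus $|u_0|<1$ off the support.

By (b), the support of $\hat\beta$ eventually lies in any neighbourhood of the support of $\beta_0$. By (a), it eventually contains any finite subset of $\{\beta_0\ne0\}$. Together these give Hausdorff convergence. ∎
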